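# An Exact Threshold for Minimaxity of Ridge-type Shrinkage of a Normal Mean Matrix with Estimated Ridge Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimation of a $p\times n$ normal mean matrix is considered under quadratic loss with known covariance. Yuasa and Kubokawa proved that a ridge-type linear shrinkage estimator whose weight minimizes the Stein unbiased risk estimator is minimax for every fixed ridge constant when $|n-p-1|\ge10$. They left the choice of the ridge open. We determine exactly when minimaxity survives if the ridge constant is chosen by the same criterion.

Let $q=\min(n-1,p)\ge2$ and $m=\max(n-1,p)$. The resulting estimator is minimax if and only if $m\ge m_0(q)$, where $m_0(q)$ is explicit: $m_0(2)=15$, $m_0(3)=45$, and $m_0(q)=9q^2-12q-8$ for all $q\ge25$. Minimaxity is therefore lost whenever $n$ and $p$ grow proportionally. When $m-q\le q^{1-\eta}$ for a fixed $\eta>0$, we also construct mean matrices at which the unnormalized risk exceeds the minimax value by at least $(2-o(1))\log\log q$.

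## 1 Introduction

Shrinkage estimators of a large mean matrix contain tuning constants, which are commonly chosen by minimizing the Stein unbiased risk estimator (SURE); see Candès, Sing-Long and Trzasko (2013) and Josse and Sardy (2016). Minimaxity results such as those of Efron and Morris (1972) and Tsukuma and Kubokawa (2015) do not automatically survive this step, because the minimized criterion is no longer unbiased. Yuasa and Kubokawa (2019) showed that the weight of a ridge-type estimator can be tuned without losing minimaxity, even in high dimension. This paper finds how far that result extends to the ridge parameter.

Let $X=(\mathbf x_1,\dots,\mathbf x_n)$ have independent columns $\mathbf x_i\sim\mathcal N_p(\theta_i,\Sigma)$, with $\Sigma$ known and positive definite. The matrix $\Theta=(\theta_1,\dots,\theta_n)$ is estimated with risk
$$
R(\Theta,\widehat\Theta)=\frac1{np}E\operatorname{tr}[(\widehat\Theta-\Theta)^\top\Sigma^{-1}(\widehat\Theta-\Theta)].
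$$
An estimator is minimax exactly when its risk never exceeds $R(\Theta,X)=1$. Let every column of $\overline X$ be the sample mean, and put $W=(X-\overline X)(X-\overline X)^\top\Sigma^{-1}$. The ridge-type linear shrinkage estimator is
$$
\widehat\Theta_{a,\alpha}=X-aV(X-\overline X),\qquad V=(W+\alpha I)^{-1}.
$$
For constants $a$ and $\alpha$, an unbiased estimator of $np\{R(\Theta,\widehat\Theta_{a,\alpha})-1\}$ is
$$
a^2\operatorname{tr}(V^2W)-2a\{(n-p-1)\operatorname{tr}V+\alpha(\operatorname{tr}V)^2-\operatorname{tr}(V^2W)\}.\tag{1.1}
$$
Yuasa and Kubokawa (2019, Theorem 3.1(i)) minimized (1.1) in $a$ and proved minimaxity for every fixed $\alpha>0$ when $|n-p-1|\ge10$. They noted that accuracy depends strongly on the ridge and posed its choice as an open problem.

We study the estimator $\widehat\Theta^{T}$ obtained by minimizing (1.1) in both $a\ge0$ and $\alpha$. Scalar shrinkage, the limit as $\alpha\to\infty$ with $a/\alpha$ fixed, is admitted as $\alpha=\infty$. Throughout,
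$$
q=\min(n-1,p),\qquad m=\max(n-1,p),\qquad A=m-q.
$$

Our main result is a necessary and sufficient condition for minimaxity of $\widehat\Theta^T$ in all dimensions. A gap $A\ge10$ suffices for tuning the weight, but tuning the ridge as well requires a gap of about $9q^2$. For $p=10<n$ the condition is $n\ge775$, and for $p=100<n$ it is $n\ge88793$. Our second result shows that for nearly square matrices the excess in unnormalized risk is unbounded as the dimension grows.

The closest work on the effect of tuning is Tibshirani and Rosset (2019). They showed that SURE-tuned scalar shrinkage of a mean vector dominates the observation in dimension at least five. They also studied smooth tuned estimators by implicit differentiation, as we do. Mikkelsen and Hansen (2018) identified the contribution of jumps to degrees of freedom, which is the mechanism behind one of our counterexamples. Eldar (2009) noted that tuning too many weights can destroy dominance. The oracle inequalities of Bellec and Zhang (2021) and Cauchois, Ali and Duchi (2021) have positive remainders and so do not decide minimaxity. For mean matrices, Yuasa and Kubokawa (2023) obtained minimax data-dependent combinations of the Efron–Morris and James–Stein estimators. Li, Matsuda and Komaki (2024) left open the data-driven choice of a nonlinear index in another minimax family.

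Section 2 gives a canonical form and the unbiased risk estimator after tuning. Section 3 states the exact condition for minimaxity, and Section 4 the lower bound in high dimension. Section 5 contains remarks, and the longer proofs are collected in the Appendix.

## 2 Ridge-type Shrinkage with Estimated Ridge Parameter

### 2.1 Canonical form

Standardize by $\Sigma^{-1/2}$, remove the sample mean by an orthogonal transformation, and transpose if $p>n-1$. We then observe a $q\times m$ matrix $Y=\xi+Z$, where $Z$ has independent standard normal entries. For an estimator $Y-g(Y)$ of $\xi$,
$$
np(R-1)=\Delta(\xi)=E[\|g(Y)\|^2-2\langle Z,g(Y)\rangle],\tag{2.1}
$$
with the Frobenius norm and inner product. The integrand is always at least $-\|Z\|^2$.

We work on the set of full-rank $Y$. Let $\ell_1\le\dots\le\ell_q$ be the eigenvalues of $YY^\top$. For $\alpha\in(0,\infty]$ put
$$
x_i=(1+\ell_i/\alpha)^{-1},\quad y_i=1-x_i,\quad s=\sum x_i,\quad d=\sum x_iy_i,\quad t=d/s.
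$$
The field $h_\alpha(Y)=(I+YY^\top/\alpha)^{-1}Y$ has divergence and squared norm
$$
N=As+s^2-d,\qquad D=\sum\ell_ix_i^2.
$$
With $w=a/\alpha$, the criterion (1.1) is $w^2D-2wN$. Minimizing over $w\ge0$ gives the field $g_\alpha$ and the value $-F_\alpha$, where
$$
g_\alpha=\frac{N_+}{D}h_\alpha,\qquad F_\alpha=\|g_\alpha\|^2=\frac{N_+^2}{D}\le(A+s)^2\sum_i\ell_i^{-1}.\tag{2.2}
$$
The inequality follows from the Cauchy–Schwarz inequality.

Thus $\widehat\Theta^T$ corresponds to $g=g_{\hat\alpha}$, where $\hat\alpha$ maximizes $F_\alpha$ over $(0,\infty]$. Ties may be broken by any measurable rule. The constraint $w\ge0$ can matter only when $A=0$. For $\lambda>0$,
$$
F_{\lambda^2\alpha}(\lambda Y)=\lambda^{-2}F_\alpha(Y),\qquad g_{\lambda^2\alpha}(\lambda Y)=\lambda^{-1}g_\alpha(Y).\tag{2.3}
$$

Write $E^*[\phi]=\sum x_i\phi_i/s$, and define
$$
u_i=\frac{\ell_ix_i}{E^*[\ell x]}-1,\qquad v=E^*[u^2].
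$$
Then $E^*[u]=0$ and $y_i=t(1+u_i)$. Also let
$$
J=A+s-t,\qquad K=s+1-t,\qquad L=A+s+t,\qquad H=K-Lv,
$$
so that $N=sJ$. The functions $N,D,H$ are smooth in $(Y,1/\alpha)$, including near $1/\alpha=0$. A dot denotes $\partial/\partial\log\alpha$.

**Lemma 2.1.** *Where $N>0$, we have $\dot F_\alpha/F_\alpha=2dH/N$. Moreover, $H>0$ for small $\alpha$, locally uniformly in $Y$. The set of maximizers of $F_\alpha$ is nonempty and finite. If $Y_j\to Y$, every limit point of maximizers at $Y_j$ is a maximizer at $Y$.*

*Proof.* The formula follows from $\dot x_i=x_iy_i$, $\dot s=d$, $\dot d=d\{2t(1+v)-1\}$ and $D=\alpha d$. As $\alpha\to0$, we have $s\to0$, $K\ge s$ and $v\le s^2/t^2$, so $H>0$. Hence maximization may be restricted, locally in $Y$, to a compact interval $[\alpha_0,\infty]$. Finiteness holds because $N^2/D$ is a nonconstant rational function of $\alpha$. $\square$

If $q=1$, then $v=0$ and $\hat\alpha=\infty$. The estimator is $(1-m/\|Y\|^2)Y$, which is minimax exactly when $m\ge4$. From now on $q\ge2$.

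### 2.2 Unbiased risk estimation after tuning

Introduce a second average $\widetilde E[\phi]=E^*[(1+u)\phi]$, and put
$$
\omega_i=u_i-v,\qquad \bar x=\widetilde E[x]=1-t(1+v),\qquad C=s(1-v)+(1+v)\{\bar x+(A+s)v\}.
$$
Then $\widetilde E[\omega]=0$ and $x_i=\bar x-t\omega_i$. At a zero of $H$ we have $v=K/L>0$, and we set
$$
\kappa=\frac{\widetilde E[\omega^2]}v=1-v+\frac{E^*[u^3]}v,\qquad
\varepsilon=3\kappa-2-\frac{2(1-2t-tv)}L.
$$

**Proposition 2.1.** *(i) At a zero $\alpha\in(0,\infty]$ of $H$,*
$$
\partial H/\partial(1/\alpha)=E^*[\ell x]\,K\varepsilon.
$$
*For finite $\alpha$, this says $\dot H=-tK\varepsilon$.*

*(ii) Suppose that at $Y$ the maximizer is unique and finite, with $\varepsilon>0$. Then $g$ is smooth near $Y$, and*
$$
\widehat\Delta:=\|g\|^2-2\operatorname{div}g=\frac ND\Big\{4T+\frac{4Q}{K\varepsilon}-N\Big\},\tag{2.4}
$$
*where*
$$
\begin{aligned}
T&=\{t(A+2s)\bar x+(A+s)\widetilde E[x(2x-1)]\}/J,\\
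Q&=L\widetilde E[x(3x-\bar x)\omega^2]-2t^2(1+v)\widetilde E[x\omega^2]-t^2Cv\kappa.
\end{aligned}
$$

In (2.4), the term in $T$ is the cost of estimating the weight, and the term in $Q$ is the cost of estimating the ridge. The latter is inversely proportional to $\varepsilon$, which measures the curvature of the criterion at its optimum.

## 3 Minimaxity in the Case of Estimated Ridge Parameter

Define
$$
\varepsilon_0=1-\frac{3(q-2)}{\sqrt{q-1}}\sqrt{\frac{q+1}m}-\frac{3q+5}m,
$$
and let $m_0(q)$ be the least integer $m\ge4$ such that
$$
\varepsilon_0\ge\frac{16(m+1)}{m(3qm-20)}.\tag{3.1}
$$
The left side increases in $m$ and the right side decreases, so (3.1) holds for every $m\ge m_0(q)$.

**Theorem 3.1.** *Let $m\ge q\ge2$. The estimator $\widehat\Theta^T$ is minimax if and only if $m\ge m_0(q)$. In that case its risk is less than one at every $\Theta$. Otherwise its risk exceeds one at a mean $\xi$ with $q-1$ equal singular values and one smaller singular value.*

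The threshold has a closed form once $q$ is moderately large.

**Proposition 3.1.** *For $q\ge2$, we have $\varepsilon_0<0$ whenever $m<9q^2-12q-8$. For $q\ge25$,*
$$
m_0(q)=9q^2-12q-8.
$$

Table 1 gives values obtained directly from (3.1). All the dimensions in the simulations of Yuasa and Kubokawa (2019) lie below the threshold.

**Table 1.** The threshold $m_0(q)$.

| $q$ | 2 | 3 | 4 | 5 | 6 | 10 | 20 | 25 | 100 |
|---|---|---|---|---|---|---|---|---|---|
| $m_0(q)$ | 15 | 45 | 94 | 161 | 248 | 774 | 3353 | 5317 | 88792 |

The proof exhibits two ways in which minimaxity can fail. When $\varepsilon_0<0$, there are data at which $\hat\alpha$ jumps between a finite value and $\infty$. At signal size $\lambda$, this jump costs order $\lambda^{-1}$, while shrinkage gains only order $\lambda^{-2}$. When $\varepsilon_0\ge0$ but (3.1) fails, the criterion is so flat that the cost of estimating the ridge in (2.4) exceeds the gain.

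Yuasa and Kubokawa (2019) also used two modifications. Their double shrinkage adds $\hat bY/\|Y\|^2$ to $g$, where $\hat b=qm-2-\langle g,Y\rangle$. Write $\widehat\Theta^{TD}$ for the result of applying it to $\widehat\Theta^T$. Their positive-part rule replaces negative shrunken singular values by zero. Neither modification removes the quadratic threshold.

**Corollary 3.1.** *Let $q\ge2$. The positive-part version of $\widehat\Theta^T$ is minimax if and only if $m\ge m_0(q)$. The estimator $\widehat\Theta^{TD}$ and its positive-part version are minimax if $m\ge m_0(q)$, and are not minimax if $m<9q^2-12q-8$. For $q\ge25$, all four estimators thus have the same threshold.*

## 4 A Lower Bound on the Maximum Risk in High Dimension

Theorem 3.1 leaves open whether $\widehat\Theta^T$ is minimax up to a bounded amount of unnormalized risk. For nearly square matrices this also fails.

**Theorem 4.1.** *Fix $\eta>0$. As $q\to\infty$, uniformly over $0\le m-q\le q^{1-\eta}$,*
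$$
\sup_\Theta\,np\{R(\Theta,\widehat\Theta^T)-1\}\ge(2-o(1))\log\log q.
$$

The mean matrix in the proof has $M$ groups of singular values, with geometrically increasing multiplicities and with $M$ close to $\log q$ on a logarithmic scale. Each group produces its own peak of $F_\alpha$. The heights are balanced so that SURE selects a group whose size the noise has already reduced by about $\sqrt{2\log M}$, and the estimator then shrinks that group further.

## 5 Concluding Remarks

We have shown that SURE treats the two parameters of ridge-type shrinkage very differently. The weight can be tuned under a constant gap between the dimensions. Tuning the ridge too preserves minimaxity only when the larger dimension is at least about nine times the square of the smaller one.

These results concern global minimization of (1.1). They do not rule out other data-dependent ridges. In particular, Yuasa and Kubokawa (2019) give minimaxity conditions for $\alpha=c\operatorname{tr}W$ with fixed $c$. The criterion for that family has an extra term, and its minimization over $c$ is not treated here. The excess risk we exhibit occurs at large signals and is small relative to $np$. We do not prove an upper bound matching Theorem 4.1.

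## A Appendix

### A.1 Proof of Proposition 2.1

For finite $\alpha$, regard $s,t,v,H$ and $a=N/d$ as functions of $(x_1,\dots,x_q)$, and write $\partial_i=\partial/\partial x_i$. From $t=d/s$ and $1+v=s\sum x_iy_i^2/d^2$,
$$
s\,\partial_it=2t\omega_i+tv-\bar x,\qquad s\,\partial_iv=\omega_i^2-v(1+v)-2x_i\omega_i/t.
$$
Since $\partial_iH=1-v-(1+v)\partial_it-L\partial_iv$, we get
$$
d\,\partial_iH=tC-2t^2(1+v)\omega_i+L\omega_i(3x_i-\bar x).\tag{A.1}
$$
Let $\mathcal D_\phi=\sum\phi_ix_iy_i\partial_i$. The weights of $\widetilde E$ are $x_iy_i/d$, and $\widetilde E[x\omega]=-t\widetilde E[\omega^2]$. Hence (A.1) gives
$$
\dot H=\mathcal D_1H=t\{C-3L\widetilde E[\omega^2]\}.
$$
As $t=E^*[\ell x]/\alpha$, this is equivalent to
$$
\partial H/\partial(1/\alpha)=E^*[\ell x]\{3L\widetilde E[\omega^2]-C\},
$$
which extends to $\alpha=\infty$ by continuity. If $Lv=K$, then $C=2K+2v(1-2t-tv)$, and (i) follows.

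For (ii), Lemma 2.1 and the implicit function theorem show that $\hat\alpha$ is smooth, with $\nabla\log\hat\alpha=\nabla H/(tK\varepsilon)$. Consider the matrix obtained from $Y$ by multiplying its $i$th singular value by $\phi_i$. Differentiation in that direction, with $\alpha$ fixed, is $-2\mathcal D_\phi$. The field $g_\alpha$ has multipliers $ax_i/\alpha$, so
$$
\operatorname{div}g_\alpha=\frac a\alpha(N-2\mathcal D_x\log a)=\frac a\alpha(N-2T).
$$
Here we used $\mathcal D_xs=d\bar x$, $\mathcal D_xd=d\widetilde E[x(1-2x)]$ and $d/N=t/J$.

At $H=0$ we have $\dot N/N=t(1+v)$, so $\dot a/a=\bar x$. Thus $\dot g_\alpha$ has multipliers $(a/\alpha)tx_i\omega_i$. By (A.1), $\mathcal D_{x\omega}H=Q$, and therefore
$$
\langle\dot g_\alpha,\nabla\log\hat\alpha\rangle=-\frac{2a}\alpha\frac Q{K\varepsilon}.
$$
The last two displays sum to $\operatorname{div}g$. Since $\|g\|^2=aN/\alpha$ and $a/\alpha=N/D$, we obtain (2.4). $\square$

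### A.2 Inequalities at stationary points

At a zero of $H$, put
$$
r=s/x_1\in(1,q],\qquad z=-u_1=-\min_iu_i>0,\qquad c(r)=\frac{r-2}{\sqrt{r-1}}.
$$
Part (1) below is a weighted form of the skewness bound of Wilkins (1944).

**Lemma A.1.** *At every zero $\alpha\in(0,\infty]$ of $H$, the following hold.*

1. *$z^2\le(r-1)v$ and $\kappa\ge1-v-c(r)\sqrt v$, with equalities if $\ell_2=\dots=\ell_q$.*
2. *$\varepsilon\ge3\kappa-2-2/J$, strictly if $\alpha<\infty$.*
3. *If $A\ge2$, then $A-1<J\le m$, $v\le K/J\le(q+1)/m$, and $\varepsilon\ge\varepsilon_0$. The last inequality is strict if $\alpha<\infty$.*

*Proof.* Index 1 has $E^*$-weight $1/r$. The Cauchy–Schwarz inequality on the other indices gives $(z/r)^2\le(1-1/r)(v-z^2/r)$, that is, $z^2\le(r-1)v$. Expanding $E^*[(u+z)(u-v/z)^2]\ge0$ gives
$$
E^*[u^3]/v\ge v/z-z\ge-c(r)\sqrt v.
$$
All these are equalities when $u_2=\dots=u_q$. This proves (1).

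Part (2) follows from $L=J+2t$. For (3), note that $J=A-1+K$ and $0<K\le q+1$. With $K=J-A+1$, both $K/J$ and $(3K+2)/J=3-(3A-5)/J$ increase in $J$. Also $c(r)\le c(q)$ and $c(q)\ge0$. Now combine (1) and (2). $\square$

**Lemma A.2.** *If $m\ge m_0(q)$, then at every finite zero of $H$,*
$$
T\le x_1,\qquad Q\le2x_1K\kappa,\qquad 4+8\kappa/\varepsilon\le rJ.
$$

*Proof.* We first show that $m\ge5(q^2-1)$. For $q=2$, (3.1) fails at $m=14$. For $q\ge3$ and $m\le5(q^2-1)$,
$$
1-\varepsilon_0\ge\frac{3(q-2)}{\sqrt5(q-1)}+\frac{3q+5}{5(q^2-1)}>1.
$$
This is checked directly for $q=3,4$, and the first term suffices for $q\ge5$. Lemma A.1 now gives
$$
A\ge13,\quad J>12,\quad v\le\tfrac15,\quad z^2\le\tfrac15,\quad \frac{s+1}{A+s}\le\frac{q+1}m\le\tfrac15,\quad\varepsilon>0.
$$

*Bound on $T$.* We have $x_1=1-t+tz$ and $\widetilde E[x(2x-1)]\le\bar x(2x_1-1)$. Hence
$$
T\le\bar x\Big[1+\frac tJ\{s+1-(A+s)(1-2z)\}\Big].
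$$
The expression in braces is at most $(A+s)(2z-4/5)\le(A+s)z/2\le Jz$. So $T\le\bar x+tz\le x_1$.

*Bound on $Q$.* Since $v\le1$, we have $C\ge0$. Also
$$
3x_i-\bar x\le3x_1-\bar x=2-t(2-3z-v)\le2.
$$
Thus $Q\le2x_1Lv\kappa=2x_1K\kappa$.

*The third inequality.* By Lemma A.1(2), $3\kappa\le\varepsilon+2+2/J$. It is therefore sufficient that
$$
\varepsilon\ge P(r,J):=\frac{16(1+1/J)}{3rJ-20}.\tag{A.2}
$$
On the rectangle $2\le r\le q$, $A-1\le J\le m$, with $K=J-A+1$, define
$$
\Psi(r,J)=3c(r)\sqrt{K/J}+\frac{3K+2}J+P(r,J).
$$
There $3rJ-20\ge2rJ\ge48$, and so
$$
-J^2\frac{\partial P}{\partial J}=\frac{16}{3rJ-20}+\frac{48rJ(J+1)}{(3rJ-20)^2}<7<3A-5.
$$
Thus $\Psi$ increases in $J$. Since $c'(r)\ge1/(2\sqrt r)$,
$$
\frac{\partial\Psi}{\partial r}(r,m)\ge\frac3{2\sqrt m}-\frac{3(m+1)}{m^2}>0.
$$
Consequently $\Psi(r,J)\le\Psi(q,m)\le1$, the last inequality being (3.1).

If $r\ge2$, Lemma A.1 gives $\varepsilon-P(r,J)\ge1-\Psi(r,J)\ge0$, as required.

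If $r<2$, then $-c(r)\sqrt v\ge2(2-r)v$, so $\kappa\ge1-(2r-3)v$. For $3/2\le r<2$ this yields
$$
\varepsilon-P(r,J)\ge1-\frac{3(2r-3)K+2}J-P(r,J).
$$
For fixed $J$ the right side is concave in $r$. At $r=2$ it equals $1-\Psi(2,J)\ge0$. At $r=3/2$ it is at least $1-1/6-26/51>0$. So (A.2) holds again.

For $r<3/2$ we have $\kappa\ge1$ and argue directly. Let $\nu=1-t=\sum x_i^2/s\le\min(1,s)$. Then $J\ge12+2\nu$ and $\varepsilon\ge\kappa(1-2\nu/13)$. Therefore
$$
4+\frac{8\kappa}\varepsilon\le12+\frac{16\nu}{13-2\nu}\le12+2\nu\le rJ.\qquad\square
$$

### A.3 Proof of Theorem 3.1: sufficiency

Let $m\ge m_0(q)$. By Lemma A.1 and Proposition 2.1(i), $\partial H/\partial(1/\alpha)>0$ at every zero of $H$ in $(0,\infty]$. So there is at most one zero. The maximizer $\hat\alpha$ is that zero if it exists, and is $\infty$ otherwise. By the implicit function theorem, $1/\hat\alpha$ is locally the positive part of a smooth function. Hence $g$ is locally Lipschitz on the full-rank matrices.

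Where $\hat\alpha<\infty$, (2.4), Lemma A.2 and $N=x_1rJ$ give
$$
\widehat\Delta\le\frac{Nx_1}D\Big(4+\frac{8\kappa}\varepsilon-rJ\Big)\le0.
$$
On the nonempty open set where $H>0$ at $\alpha=\infty$, we have $g=qmY/\|Y\|^2$ and
$$
\widehat\Delta=qm(4-qm)/\|Y\|^2<0.
$$
The remaining matrices lie in the zero set of a nonzero rational function, which is null.

It remains to justify the Stein identity. Each diagonal entry of $(YY^\top)^{-1}$ is, given the other rows, the reciprocal of a noncentral $\chi^2_{A+1}$ variable. So $E\sum\ell_i^{-1}<\infty$. Put
$$
\chi_k=\min\{1,(k\sqrt{\ell_1}-1)_+\}\,\min\{1,(k-\|Y\|)_+\}.
$$
The field $\chi_kg$ is Lipschitz with compact support, and so
$$
E[\chi_k(\|g\|^2-2\langle Z,g\rangle)]=E[\chi_k\widehat\Delta]-2E\langle\nabla\chi_k,g\rangle.
$$
Here $\chi_k\uparrow1$, $\nabla\chi_k\to0$, and $\|\nabla\chi_k\|\le1+2/\sqrt{\ell_1}$ almost everywhere. By (2.2) and dominated and monotone convergence, $\Delta(\xi)=E\widehat\Delta<0$. $\square$

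### A.4 Proof of Theorem 3.1: necessity

Let $m<m_0(q)$, and consider
$$
Y_\delta=(\operatorname{diag}(\sqrt\delta,1,\dots,1),\,O),\qquad0<\delta\le1.
$$
At $\delta=1$ we have $v=0$, so $H>0$ on $(0,\infty]$. By Lemma 2.1, $\infty$ is the maximizer for $\delta$ near one. As $\delta\to0$, $F_\infty$ stays bounded, whereas at $\alpha=\sqrt\delta$ we have $N\to A+1$ and $D\to0$.

Hence there is a smallest $\delta_*\in(0,1)$ at which $\infty$ is a maximizer. Choose $\delta_j\uparrow\delta_*$ and finite maximizers $\alpha_j$ at $Y_{\delta_j}$ that converge to some $\alpha_*\in(0,\infty]$.

In both cases below we take $\xi=\lambda Y_0$ for a suitable $Y_0$ and let $\lambda\to\infty$. Let $\Delta_\lambda$ be the expectation (2.1) restricted to $\{\|Z\|\le c_0\lambda\}$, for a small constant $c_0>0$. Since the integrand is at least $-\|Z\|^2$,
$$
\Delta(\lambda Y_0)\ge\Delta_\lambda-o(\lambda^{-2}).\tag{A.3}
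$$

**Case 1: $\alpha_*=\infty$.** At $(Y_{\delta_j},\alpha_j)$, the first and second order conditions give $H=0$ and $\varepsilon\ge0$. Along the sequence,
$$
t\to0,\qquad s,r\to q,\qquad J,L\to m,\qquad v=K/L\to(q+1)/m.
$$
Equality holds in Lemma A.1(1), so $\varepsilon\to\varepsilon_0$. Thus $\varepsilon_0\ge0$, and in particular $m\ge3q+5$. Lemma A.1(3) now gives $\varepsilon>0$ at every finite zero of $H$. Hence $\alpha_j$ is the unique maximizer, and Proposition 2.1(ii) applies.

We have $T\to1$, $Q/(K\kappa)\to2$, $3\kappa\to\varepsilon_0+2+2/m$ and $N\to qm$. The expression in braces in (2.4) therefore tends to
$$
\frac{20}3+\frac{16(1+1/m)}{3\varepsilon_0}-qm,
$$
read as $+\infty$ if $\varepsilon_0=0$. This is positive because (3.1) fails. So for large $j$, the field $g$ is smooth near $Y_0=Y_{\delta_j}$ and $\widehat\Delta(Y_0)>0$.

By (2.3), $g(\lambda Y_0+Z)=\lambda^{-1}g(Y_0+Z/\lambda)$. In its Taylor expansion, the contribution of order $\lambda^{-1}$ to $\Delta_\lambda$ vanishes by symmetry. Hence $\lambda^2\Delta_\lambda\to\widehat\Delta(Y_0)>0$, and (A.3) completes this case.

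**Case 2: $\alpha_*<\infty$.** Take $Y_0=Y_{\delta_*}$. Its finite set $\mathcal A$ of maximizers contains $\infty$ and has a finite least element $\alpha_-$.

For $\alpha\in\mathcal A$, the gradient of $\log F_\alpha$ at $Y_0$ lies in the plane of matrices $(\operatorname{diag}(b_1,b_2,\dots,b_2),O)$. Let $\Pi$ be the matrix of norm one in this plane that is orthogonal to $Y_0$ and has $\Pi_{11}>0$. By (2.3), together with stationarity when $\alpha$ is finite,
$$
\nabla\log F_\alpha(Y_0)=-2Y_0/\|Y_0\|^2+e_\alpha\Pi
$$
for some numbers $e_\alpha$.

We claim that $e_\alpha$ is strictly increasing on $\mathcal A$. Put $k=q-1$ and $\gamma=(1+\alpha)/(\delta+\alpha)\in[1,1/\delta)$, which decreases in $\alpha$. With $B(\gamma)=(k+\gamma)^2+k+\gamma^2$, wherever $N>0$,
$$
\sqrt{F_\alpha(Y_\delta)}=\frac1{\sqrt{k+\delta\gamma^2}}\Big\{(A-1)(k+\gamma)+\Big(1-\frac{1-1/\gamma}{1-\delta}\Big)B(\gamma)\Big\}.
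$$
At a maximizer, the $\delta$-derivative with $\alpha$ fixed equals the one with $\gamma$ fixed. For finite $\alpha$ this is stationarity, and $\alpha=\infty$ corresponds to $\gamma=1$ for every $\delta$. Thus, if $F$ is the common maximum value,
$$
-\partial_\delta\log F_\alpha=\frac{2(1-1/\gamma)}{(1-\delta)^2\sqrt F}\,\frac{B(\gamma)}{\sqrt{k+\delta\gamma^2}}+\frac{\gamma^2}{k+\delta\gamma^2}.
$$
The right side is strictly increasing in $\gamma$, because
$$
\frac{B'(\gamma)}{B(\gamma)}\ge\frac1{k+\gamma}\ge\frac{\delta\gamma}{k+\delta\gamma^2}.
$$
Since $\langle\Pi,\partial_\delta Y_\delta\rangle>0$, the claim follows.

Fix $Z$ with $\zeta=\langle Z,\Pi\rangle\ne0$, and let $\alpha_\lambda$ be any maximizer at $Y_0+Z/\lambda$. The increment of $\log F_\alpha$ from $Y_0$ to $Y_0+Z/\lambda$ is at least as large for $\alpha_\lambda$ as for any $\alpha\in\mathcal A$. Multiplying by $\lambda$ shows that every limit point of $\alpha_\lambda$ maximizes $e_\alpha\zeta$ over $\mathcal A$. Hence $\alpha_\lambda\to\infty$ if $\zeta>0$, and $\alpha_\lambda\to\alpha_-$ if $\zeta<0$.

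By (2.2), (2.3) and dominated convergence,
$$
\lambda\Delta_\lambda\to\sqrt{2/\pi}\,\langle\Pi,\,g_{\alpha_-}(Y_0)-g_\infty(Y_0)\rangle.\tag{A.4}
$$
The matrix $g_\infty(Y_0)$ is a multiple of $Y_0$. The matrix $g_{\alpha_-}(Y_0)$ is a positive multiple of $Y_0$ with its first entry enlarged by a factor $\gamma>1$. So the limit is positive, and (A.3) completes the proof. $\square$

### A.5 Proofs of Proposition 3.1 and Corollary 3.1

*Proof of Proposition 3.1.* Write $\varepsilon_0=1-b_1-b_2$, with $b_1=3c(q)\sqrt{(q+1)/m}$ and $b_2=(3q+5)/m$. The identity $(q-2)^2(q+1)=(q-1)(q^2-2q-2)+2$ gives
$$
m\varepsilon_0(1+b_1-b_2)=m-(9q^2-12q-8)+\frac{(3q+5)^2}m-\frac{18}{q-1}.\tag{A.5}
$$
For $q=2$ the first claim follows from $\varepsilon_0=1-11/m$. For $q\ge3$ and $m=9q^2-12q-9$, we have $b_2<1$, and the right side of (A.5) is $(42q+34)/m-18/(q-1)<0$. As $\varepsilon_0$ increases in $m$, the first claim follows.

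For $q\ge25$ and $m=9q^2-12q-8$, the right side of (A.5) is
$$
1+\frac{42q+33}m-\frac{18}{q-1}\ge1+\frac{14}{3q}-\frac{75}{4q}>\frac{10.9}q.
$$
Hence $\varepsilon_0>0$ and $1+b_1-b_2<2$. It follows that $m\varepsilon_0>5.45/q>16(m+1)/(3qm-20)$, which gives (3.1). $\square$

*Proof of Corollary 3.1.* Suppose $m\ge m_0(q)$. Then $\hat b$ is locally Lipschitz and homogeneous of degree zero. Adding $\hat bY/\|Y\|^2$ to $g$ therefore changes $\widehat\Delta$ by $-\hat b^2/\|Y\|^2$. The added field has norm at most $qm/\|Y\|+\|g\|$, so the argument of Section A.3 applies.

Taking positive parts does not increase the risk of an estimator $\sum\psi_i(\ell)\mathbf u_i\mathbf v_i^\top$, where $\mathbf u_i,\mathbf v_i$ are the singular vectors of $Y$ (Tsukuma, 2010). Indeed, pairing $\mathbf u_i$ with $-\mathbf u_i$ shows that $E[\mathbf u_i^\top\xi\mathbf v_i\mid\ell]\ge0$.

For the negative statements, the positive-part rule is inactive on $\{\|Z\|\le c_0\lambda\}$ for large $\lambda$, so Section A.4 is unchanged. If $m<9q^2-12q-8$, then $\varepsilon_0<0$ and Case 2 must occur. Double shrinkage adds only multiples of $Y_0$ to the two matrices in (A.4), which leaves that limit unchanged. $\square$

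### A.6 Proof of Theorem 4.1

Fix $\tau\in(0,1/2)$ and set
$$
M=\lfloor(\log q)^{1-2\tau}\rfloor,\qquad\Lambda=\exp\{(\log q)^\tau\},\qquad\rho^2=2(1-\tau)\log M.
$$
Then $\Lambda^M=q^{o(1)}$, and $\Lambda$ grows faster than every power of $\log q$. We write $\approx$ when a difference is, uniformly, of smaller order than every negative power of $\log q$.

Split the $q$ diagonal positions into blocks of sizes $k_j=\lfloor q\Lambda^{j-M}\rfloor$ for $j<M$, and $k_M=q-\sum_{j<M}k_j$. Let $\Pi_j$ be the $q\times m$ matrix with entries $k_j^{-1/2}$ at the positions of block $j$ and zeros elsewhere. For $\vartheta\in[1/2,2]^M$, to be chosen later, let
$$
\xi=\sum_jr_j\Pi_j,\qquad r_j=\vartheta_jk_j^2/\rho,\qquad\lambda_j=r_j^2/k_j.
$$
Thus $\xi\xi^\top$ has eigenvalue $\lambda_j$ with multiplicity $k_j$. The ratios $k_i/k_j$, $r_i/r_j$ and $\lambda_i/\lambda_j$ have orders $\Lambda^{i-j}$, $\Lambda^{2(i-j)}$ and $\Lambda^{3(i-j)}$, and $A+1=O(k_1/\Lambda)$. The variables $\zeta_j=\langle Z,\Pi_j\rangle$ are independent standard normal.

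Put $\phi_\alpha=N/\sqrt D$ and
$$
I_j=\big[k_j^3/(\rho^2\Lambda),\ k_{j+1}^3/(\rho^2\Lambda)\big],\qquad k_{M+1}=\infty.
$$

**Step 1: the criterion at $\xi$.** In this step $x_i=\alpha/(\lambda_i+\alpha)$ and $y_i=1-x_i$ refer to block $i$. Let $\alpha\in I_j$. Put $\mu=\alpha/(\Lambda\lambda_j)$ if $j<M$, and $\mu=0$ if $j=M$. Both $1/x_j$ and $\mu$ are $O(\Lambda)$, and $x_i\asymp\mu\Lambda^{1-3(i-j)}$ for $i>j$. Summing geometric series gives
$$
N=k_j^2\{x_j+O((1+\mu)/\Lambda)\}^2,\qquad D=r_j^2\{x_j^2+b\mu^2+O(\Lambda^{-4})\},
$$
where $b$ is bounded above and below by positive constants. Hence
$$
\phi_\alpha(\xi)=\frac\rho{\vartheta_j}\Big\{\frac{x_j^2}{\sqrt{x_j^2+b\mu^2}}+O(\Lambda^{-1})\Big\}.
$$
Taking $\alpha=\lambda_j\sqrt\Lambda$ shows that $\max_{I_j}\phi_\alpha(\xi)\approx\rho/\vartheta_j$.

Conversely, if $\alpha\in I_j$ and $\phi_\alpha(\xi)\approx\rho/\vartheta_j$, then $x_j\approx1$ and $\mu\approx0$. For such $\alpha$,
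$$
r_j\frac{\partial\log N}{\partial r_i}=O(x_iy_i\Lambda^{j-i}),\qquad
r_j\frac{\partial\log\sqrt D}{\partial r_i}=\frac{r_ir_j}Dx_i^2(1-2y_i).
$$
The first quantity is $\approx0$ for all $i$, since $y_j\approx0$ and $y_i=O(\Lambda^{3(i-j)})$ for $i<j$. The second is $\approx1$ for $i=j$ and $\approx0$ otherwise. Both $g_\alpha(\xi)$ and $\nabla\phi_\alpha(\xi)$ lie in the span of the $\Pi_i$, and so
$$
g_\alpha(\xi)\approx(\rho/\vartheta_j)\Pi_j,\qquad r_j\nabla\phi_\alpha(\xi)\approx-(\rho/\vartheta_j)\Pi_j.\tag{A.6}
$$

**Step 2: expansion in the noise.** We show that there is an event $\mathcal G$ of probability $1-O(q^{-10})$ on which, uniformly over $\alpha\in\bigcup I_j$,
$$
\phi_\alpha(\xi+Z)=\psi_\alpha+\langle\nabla\phi_\alpha(\xi),Z\rangle+O(q^{-3+o(1)}),\tag{A.7}
$$
$$
\langle Z,g_\alpha(\xi+Z)\rangle=\langle Z,g_\alpha(\xi)\rangle+\phi_\alpha(\xi)^2+O(q^{-1+o(1)}).\tag{A.8}
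$$
Here $\psi_\alpha=\phi_\alpha(\xi)+\frac12\operatorname{tr}\nabla^2\phi_\alpha(\xi)$. We include in $\mathcal G$ the conditions $\|Z\|_{\rm op}\le4\sqrt q$ and $\max_j|\zeta_j|\le\log q$.

Put $\widetilde Y=q^{-3/2}Y$ and $\beta=q^3/\alpha\in[0,q^{o(1)}]$. On the segment from $\xi$ to $\xi+Z$, the singular values of $\widetilde Y$ lie between $q^{-o(1)}$ and $q^{o(1)}$. The quantities $s/q$, $d/q$ and $D/q^4$ are normalized traces of products of $\widetilde Y$, $\widetilde Y^\top$ and $(I+\beta\widetilde Y\widetilde Y^\top)^{-1}$, and $D/q^4\ge q^{-o(1)}$.

Each differentiation in a direction $U$ inserts one factor $q^{-3/2}U$ or its transpose, together with factors of operator norm at most $q^{o(1)}$. Therefore the $k$th derivatives of $\phi_\alpha$ and $\partial_\beta\phi_\alpha$ in direction $U$ are bounded by
$$
q^{o(1)}(q^{-3/2}\|U\|_{\rm op})^k\quad(k\le3),\qquad q^{o(1)}(q^{-2}\|U\|)^k\quad(k\le2).
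$$
So the third order Taylor remainder is $O(q^{-3+o(1)})$, and the Hessian has operator norm at most $q^{-4+o(1)}$. In particular $\psi_\alpha\approx\phi_\alpha(\xi)\approx\phi_\alpha(\xi+Z)$.

A quadratic form of operator norm $B$ in $k$ independent standard normal variables deviates from its mean by more than $2B(\sqrt{kx}+x)$ with probability at most $2e^{-x}$ (Boucheron, Lugosi and Massart, 2013, Example 2.12). Apply this with $k=qm\le2q^2$ and $x=(\log q)^2$, on a grid of mesh $1/q$ in $\beta$. The bounds on $\beta$-derivatives control the intermediate values. This proves (A.7).

Similarly, the Jacobian of $h_\alpha$ and its $\beta$-derivative have operator norm at most $q^{o(1)}$, and the Jacobian has trace $N$. The cubic remainder in $\langle Z,h_\alpha(\xi+Z)\rangle$ is at most $q^{-1/2+o(1)}\|Z\|_{\rm op}^3$. The same argument yields
$$
\langle Z,h_\alpha(\xi+Z)\rangle=\langle Z,h_\alpha(\xi)\rangle+N(\xi)+O(q^{1+o(1)}).
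$$
The first two terms on the right are $O(q^{2+o(1)})$ on $\mathcal G$. The weight $N/D$ is positive, is at most $q^{-2+o(1)}$, and changes by $O(q^{-3+o(1)})$ between $\xi$ and $\xi+Z$. Multiplying by it proves (A.8).

For $\alpha<\min I_1$ we have, on $\mathcal G$, $A+s=O(k_1/\Lambda)$ and $\sum\ell_i^{-1}=O(\rho^2/k_1^2)$. By (2.2), $F_\alpha(\xi+Z)\approx0$. Hence $\hat\alpha\in\bigcup I_j$ on $\mathcal G$.

**Step 3: balancing the peaks.** The function
$$
\vartheta\mapsto\max_{I_j}\psi_\alpha-\rho+\rho^2/r_j
$$
is continuous and $\approx\rho/\vartheta_j-\rho$. It is positive on the face $\vartheta_j=1/2$ and negative on the face $\vartheta_j=2$. By the Poincaré–Miranda theorem, these $M$ functions have a common zero. Fix that $\vartheta$; it satisfies $\vartheta_j\approx1$.

On $\mathcal G$, (A.6) applies to every maximizer over $I_j$ of either $\psi_\alpha$ or $\phi_\alpha(\xi+Z)$. Evaluating (A.7) at both, and using $r_j\le q^{2+o(1)}$, gives
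$$
r_j\Big\{\max_{I_j}\phi_\alpha(\xi+Z)-\rho\Big\}\approx-\rho(\zeta_j+\rho).\tag{A.9}
$$
Let $\hat\jmath$ be an index with $\hat\alpha\in I_{\hat\jmath}$. By (A.6) and (A.8),
$$
\|g\|^2-2\langle Z,g\rangle\approx-\rho^2-2\rho\zeta_{\hat\jmath}.\tag{A.10}
$$

By the choice of $\rho$, the event $\{\min_j\zeta_j<-\rho-1\}$ has probability tending to one. On its intersection with $\mathcal G$, (A.9) shows that the overall maximum of $\phi_\alpha(\xi+Z)$ exceeds $\rho$. Applying (A.9) to $\hat\jmath$ then gives $-\rho\zeta_{\hat\jmath}\ge\rho^2-o(1)$. So (A.10) is at least $\rho^2-o(1)$ there.

The rest of $\mathcal G$ contributes $o(\rho^2)$ to (2.1), by (A.10), $E\max_j\zeta_j^2=O(\rho^2)$ and the Cauchy–Schwarz inequality. The complement of $\mathcal G$ contributes at least $-E[\|Z\|^2\mathbf 1_{\mathcal G^c}]=-o(1)$. Therefore
$$
\Delta(\xi)\ge(1-o(1))\rho^2=\{2(1-\tau)(1-2\tau)-o(1)\}\log\log q.
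$$
Letting $\tau\downarrow0$ completes the proof. $\square$
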